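\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\HTC}{\ensuremath{\mathrm{HT}_c}}
\newcommand{\clingo}{\texttt{clingo}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\AT}{\mathfrak{T}}
\newcommand{\den}[1]{\llbracket #1\rrbracket}
\newcommand{\comp}[1]{\overline{#1}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\At}{\mathit{At}}
\newcommand{\TE}{\tuple{\AT,\cE}}

\title{A Direct Proof of the \HTC\ Characterization of\\
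ASP Modulo Consistent Compositional Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid extensions of the ASP system \clingo\ can be described by a program transformation or by a translation into the logic of Here-and-There with constraints.
The main theorem of Cabalar, Fandinno, Schaub and Wanko (2021) says that the two descriptions agree.
It assumes a consistent, compositional theory, a program without founded atoms in bodies or external atoms in heads, and a set of external atoms closed under complement.
We give a short proof of this theorem from the definitions.
The proof reads both semantics off the least model of one positive program.
It needs no auxiliary atoms, intermediate translations or splitting theorem, and it shows that closure under complement can be dropped.
\end{abstract}

\section{Introduction}\label{sec:introduction}

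Many applications of Answer Set Programming (ASP) involve quantities that are better left to a constraint solver.
In \clingo, such solvers are addressed through theory atoms, whose meaning is fixed by a program transformation \citep{gebser16,janhunen17}.
One guesses a set of theory atoms accepted by the theory, adds matching facts and integrity constraints to the program, and takes the stable models of the result.
A theory atom is either \emph{external}, so that the theory decides its truth, or \emph{founded}, so that the program must derive it.

The logic of Here-and-There with constraints (\HTC; \citealp{cabalar16}) offers a different view, in which a model assigns values to variables.
\citet{cabalar21} connect the two views.
Their main theorem matches the stable models of a program with the equilibrium models of its translation into \HTC.
It applies to consistent, compositional theories when founded atoms occur in no body, external atoms occur in no head, and the external atoms are closed under complement.
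The difficulty is that the two sides minimize different things, namely sets of atoms and sets of defined variables, and that a valuation may satisfy founded atoms which no rule derives.
The original argument separates ``satisfied'' from ``derived'' with a fresh propositional copy of each theory atom, and then removes these copies through a chain of intermediate translations.

We show that the separation is unnecessary.
Since founded atoms occur in no body, adding them to a model of a reduct gives another model.
Hence we can take the least model of the reduct, keep only the variables of its atoms and of the external atoms, and ignore whichever further founded atoms remain true.
This one construction gives both directions of the theorem, without using closure under complement.
Sections~\ref{sec:background} and~\ref{sec:characterization} contain the definitions and statements, Section~\ref{sec:scope} examines the assumptions, and Section~\ref{sec:discussion} discusses earlier work.
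The complete proof is in Appendix~\ref{sec:proofs} and relies on no outside result.

\section{Background}\label{sec:background}

The definitions in this and the next section follow \citet{cabalar21}.
Fix disjoint sets $\cA$ of \emph{regular} and $\cT$ of \emph{theory atoms}, a set $\cE\subseteq\cT$ of \emph{external} atoms, and the set $\cF=\cT\setminus\cE$ of \emph{founded} atoms.
A \emph{program} is a possibly infinite set of rules
\begin{equation}\label{eq:rule}
  b_0\leftarrow b_1,\dots,b_n,\neg b_{n+1},\dots,\neg b_m
\end{equation}
with $b_1,\dots,b_m\in\cA\cup\cT$ and $b_0\in\cA\cup\cT\cup\{\bot\}$.
For such a rule $r$, we write $H(r)=b_0$ for its head and $B(r)$ for its body, and put $B^+(r)=\{b_1,\dots,b_n\}$ and $B^-(r)=\{b_{n+1},\dots,b_m\}$.
A program is \emph{over} $\tuple{\cA,\cT,\cE}$ if no founded atom occurs in a body and no external atom is a head.

A set $X\subseteq\cA\cup\cT$ is a \emph{model} of a program $P$ if it contains $H(r)$ for each $r\in P$ with $B^+(r)\subseteq X$ and $B^-(r)\cap X=\emptyset$.
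It is a \emph{stable model} of $P$ \citep{gelfond88} if it is the least model of the \emph{reduct}
\[
  P^X=\{H(r)\leftarrow B^+(r)\mid r\in P,\ B^-(r)\cap X=\emptyset\}.
\]
We use two familiar facts about \emph{positive} programs, that is, programs without negation.
If such a program has a model, then it has a least model $L$, namely the intersection of all its models.
Moreover, $L$ is \emph{supported}: each of its atoms is the head of a rule whose body is contained in $L$, since otherwise deleting that atom would leave a model.

The logic \HTC\ has a set $\cX$ of variables, a domain $\cD$, and a set of constraint atoms.
A \emph{valuation} $v$ is a partial function from $\cX$ to $\cD$, and $\dom(v)$ is the set of variables it defines.
Each constraint atom $c$ has a \emph{denotation} $\den{c}$, which is a set of valuations.
Formulas are built from constraint atoms and $\bot$ with $\wedge$, $\vee$ and $\to$, and $\neg\varphi$ abbreviates $\varphi\to\bot$.
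An \emph{interpretation} is a pair $\tuple{h,t}$ of valuations with $h\subseteq t$.
It never satisfies $\bot$, it treats $\wedge$ and $\vee$ classically, and
\begin{itemize}
\item $\tuple{h,t}\models c$ iff $h\in\den{c}$;
\item $\tuple{h,t}\models\varphi\to\psi$ iff, for each $v\in\{h,t\}$, we have $\tuple{v,t}\not\models\varphi$ or $\tuple{v,t}\models\psi$.
\end{itemize}
An \emph{equilibrium model} of a set $\Gamma$ of formulas is an interpretation $\tuple{t,t}\models\Gamma$ such that $\tuple{h,t}\models\Gamma$ holds only for $h=t$.

\section{Characterization of Answer Set Programming Modulo Theories}\label{sec:characterization}

\subsection{Compositional theories}

An \emph{abstract theory} $\AT$ singles out some subsets of $\cT$ as \emph{satisfiable} and gives each $s\in\cT$ a \emph{complement} $\comp{s}\in\cT$, with $\comp{\comp{s}}=s$.
For $S\subseteq\cT$, let $\comp{S}=\{\comp{s}\mid s\in S\}$.
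The theory is \emph{consistent} if no satisfiable set contains an atom together with its complement.
We call a set of atoms \emph{$\cE$-complete} if it contains $s$ or $\comp{s}$ for every $s\in\cE$.

A \emph{structure} for $\AT$ provides a set $\cX_\AT$ of variables and a domain $\cD_\AT$, and thus the set $\cV_\AT$ of all total functions from $\cX_\AT$ to $\cD_\AT$.
It also assigns to each $s\in\cT$ a set $\vars(s)=\vars(\comp{s})\subseteq\cX_\AT$ and a set $\den{s}_\AT\subseteq\cV_\AT$, membership in which depends only on the values taken on $\vars(s)$.
A theory with a structure is \emph{compositional} if a set $S\subseteq\cT$ is satisfiable exactly when some $w\in\cV_\AT$ belongs to $\den{s}_\AT$ for all $s\in S$.
We call such a $w$ a \emph{witness} of~$S$.
Throughout, $\cV_\AT$ is non-empty, as it is whenever $\cD_\AT$ is.\footnote{%
This is implicit in \citet{cabalar21}. Otherwise no set is satisfiable, and their theorem fails for the empty program with $\cE=\emptyset$.}

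As a running example, take the three complementary pairs $x>0$ and $x\le0$, $y>0$ and $y\le0$, and $y=x$ and $y\ne x$, with their usual meaning over the integers.
This theory is consistent and compositional.
Let $\cE=\{x>0,\ x\le0\}$ and consider the program
\begin{equation}\label{eq:example}
  a\leftarrow(x>0)\qquad\qquad(y=x)\leftarrow a .
\end{equation}

\subsection{Transformation-based semantics}

A \emph{$\TE$-solution} is a set $S\subseteq\cT$ such that both $S$ and $S\cup\comp{\cE\setminus S}$ are satisfiable.
A set $X\subseteq\cA\cup\cT$ is a \emph{$\TE$-stable model} of $P$ if, for some $\TE$-solution $S$, it is a stable model of
\begin{equation}\label{eq:transformation}
  P_S\ =\ P\ \cup\ \{s\leftarrow{}\mid s\in S\cap\cE\}\ \cup\ \{\bot\leftarrow s\mid s\in\cF\setminus S\}.
\end{equation}
Program~\eqref{eq:example} has two such models, $X_1=\{x>0,\ a,\ y=x\}$ and $X_2=\{x\le0\}$.
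The integrity constraints in~\eqref{eq:transformation} act only as a filter.

\begin{proposition}\label{prop:transformation}
Let $P$ be a program over $\tuple{\cA,\cT,\cE}$ and $S\subseteq\cT$.
Then $X$ is a stable model of $P_S$ iff $X\cap\cT\subseteq S$ and $X$ is the least model of $P^X\cup\{s\leftarrow{}\mid s\in S\cap\cE\}$.
\end{proposition}

\subsection{Semantics based on \HTC}

Let $\AT$ be compositional, and take an \HTC\ signature with $\cX_\AT\subseteq\cX$ and $\cD_\AT\cup\{\mathbf{t}\}\subseteq\cD$.
Each $a\in\cA$ has a variable $p_a\in\cX\setminus\cX_\AT$ of its own, and we set $\vars(a)=\{p_a\}$.
For a set $Y$ of atoms, let $\vars(Y)=\bigcup_{b\in Y}\vars(b)$.
Each atom $b$ is translated into a constraint atom $\tau(b)$, where
\begin{align*}
  \den{\tau(a)}&=\{v\mid v(p_a)=\mathbf{t}\}&&\text{for }a\in\cA,\\
  \den{\tau(s)}&=\{v\mid v\text{ agrees on }\vars(s)\text{ with some }w\in\den{s}_\AT\}&&\text{for }s\in\cT.
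\end{align*}
As $w$ is total, agreement requires $v$ to be defined on all of $\vars(s)$.
Let $\tau(\bot)=\bot$, and let $\tau(B(r))$ be the conjunction of the literals in $B(r)$ with $\tau$ applied to each atom.
The translation of a program $P$ is
\[
  \tau(P,\AT,\cE)\ =\ \{\tau(B(r))\to\tau(H(r))\mid r\in P\}\ \cup\ \{\tau(s)\vee\tau(\comp{s})\mid s\in\cE\}.
\]

To compare valuations with sets of atoms, we collect the atoms that a valuation makes true:
\[
  \At(v)=\{b\in\cA\cup\cT\mid v\in\den{\tau(b)}\}.
\]

\begin{proposition}\label{prop:valuations}
Let $\AT$ be compositional and let $h\subseteq t$ be valuations, possibly equal. Then
\begin{enumerate}
\item[\rm(a)] $b\in\At(h)$ iff $b\in\At(t)$ and $\vars(b)\subseteq\dom(h)$;
\item[\rm(b)] $\At(h)$ is $\cE$-complete iff $\At(t)$ is $\cE$-complete and $\vars(\cE)\subseteq\dom(h)$;
\item[\rm(c)] $\At(t)\cap\cT$ is satisfiable.
\end{enumerate}
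\end{proposition}

The two semantics meet in the positive program
\[
  Q_t\ =\ P^{\At(t)}\ \cup\ \{s\leftarrow{}\mid s\in\At(t)\cap\cE\}.
\]
It has the same shape as the program in Proposition~\ref{prop:transformation}, and it also describes satisfaction in \HTC.

\begin{proposition}\label{prop:reduct}
Let $\AT$ be compositional and $P$ a program.
An interpretation $\tuple{h,t}$ satisfies $\tau(P,\AT,\cE)$ iff $\At(h)$ is $\cE$-complete and both $\At(h)$ and $\At(t)$ are models of $Q_t$.
\end{proposition}

The following is Theorem~1 of \citet{cabalar21}, without their hypothesis that $\cE$ is \emph{closed}, meaning $\comp{\cE}\subseteq\cE$.

\begin{theorem}[Main Result]\label{thm:main}
Let $P$ be a program over $\tuple{\cA,\cT,\cE}$ and let $\AT$ be a consistent, compositional theory.
For a valuation $t$, let
\[
  X_t\ =\ \bigl(\At(t)\cap(\cA\cup\cE)\bigr)\ \cup\ \{H(r)\in\cF\mid r\in P,\ \tuple{t,t}\models\tau(B(r))\}.
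\]
Then $X$ is a $\TE$-stable model of $P$ iff $X=X_t$ for some equilibrium model $\tuple{t,t}$ of $\tau(P,\AT,\cE)$.
\end{theorem}

The correspondence is therefore one-to-many: each equilibrium model determines exactly one $\TE$-stable model, and each $\TE$-stable model arises in this way.

For program~\eqref{eq:example}, the equilibrium models are given by the valuations $\{x\mapsto n,\ y\mapsto n,\ p_a\mapsto\mathbf{t}\}$ with $n>0$, which yield $X_1$, and $\{x\mapsto n\}$ with $n\le0$, which yield $X_2$.
For $t$ of the first kind, $X_1$ is the least model of $Q_t$, whereas $\At(t)=X_1\cup\{y>0\}$.
The founded atom $y>0$ is true without being derived.
As it triggers no rule, $\At(t)$ is still a model of $Q_t$.

\section{Linear Constraints and the Scope of the Result}\label{sec:scope}

With linear constraints, it is natural to declare external just the theory atoms occurring in bodies, as \citet{cabalar26} do for difference constraints.
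This set need not be closed, and Theorem~\ref{thm:main} applies to it as long as none of its atoms is a head.
For program~\eqref{eq:example}, we get $\cE=\{x>0\}$.
The equilibrium models stay the same, and the $\TE$-stable models become $X_1$ and $\emptyset$.

External atoms in heads can be admitted by changing the transformation.
The version of \citet{cabalar23}, as restated by \citet[Definition~5]{cabalar25}, is
\begin{equation}\label{eq:variant}
  P\ \cup\ \{s\leftarrow{}\mid s\in S\cap\cE\}\ \cup\ \{\bot\leftarrow s\mid s\in\cT\setminus S\text{ is a head in }P\}.
\end{equation}
The same proof covers this version.

\begin{corollary}\label{cor:variant}
Let $\AT$ be consistent and compositional, and define $\TE$-stable models with~\eqref{eq:variant} in place of~\eqref{eq:transformation}.
Then the equivalence in Theorem~\ref{thm:main} holds for every program without founded atoms in bodies.
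\end{corollary}

The restriction on bodies cannot be removed.
In the theory of our example, take $\cE=\emptyset$ and the program consisting of the facts $x>0$ and $y=x$ and the rule $a\leftarrow(y>0)$.
Its only $\TE$-stable model is $\{x>0,\ y=x\}$, yet every model of its translation satisfies $\tau(a)$.

Consistency is needed as well.
Let $\cT=\cE$ consist of two distinct atoms $s$ and $\comp{s}$, both with denotation $\cV_\AT$.
Then $\{s\}$ is a $\TE$-solution and a $\TE$-stable model of the empty program, while every equilibrium model gives $X_t=\{s,\comp{s}\}$.

\section{Discussion}\label{sec:discussion}

The closest work is that of \citet{cabalar21}, to whom the framework and the statement of the theorem for closed $\cE$ are due.
Their argument passes through three further translations $\tau_2$, $\tau_3$ and $\tau_4$ over an enlarged signature.
It takes four propositions and eight lemmas beyond those in the body of their paper, and it imports splitting and supportedness results for \HTC\ from \citet{cabalar20}.
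Our proof stays in the original signature.
Its three propositions unfold definitions, and each direction of the theorem constructs a single valuation.

The direct route also avoids a step that is incorrect as stated.
For $P=\emptyset$ and $\cE=\emptyset$, Proposition~11 of \citet{cabalar21} asserts that a valuation gives an equilibrium model of $\tau(P,\AT,\cE)$ iff it gives one of $\tau_2(P,\AT,\cE)$.
The former set of formulas is empty, while the latter contains the choice $\tau(s)\vee\neg\tau(s)$ for every $s\in\cT$.
In the theory of our example, $\{x\mapsto1\}$ gives an equilibrium model of the latter but not of the former.
Theorem~\ref{thm:main} confirms that their main result is unaffected.

The framework was developed further in a journal version \citep{cabalar23} and in a study of strong equivalence \citep{cabalar25}.
Theorem~3 of the latter eliminates the quantification over solutions for consistent, monotonic theories with closed $\cE$, and is related in purpose to our Proposition~\ref{prop:transformation}.
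That paper also relates answer sets, including their variable assignments, to a variant of the translation that requires the variables of external atoms to be defined.
We know of no earlier proof as direct as the present one.
However, we have not examined the correspondence proofs in these two later papers, so the detailed comparison above concerns the 2021 proof only.

Several ingredients come from earlier work.
Proposition~\ref{prop:reduct} adapts the standard reading of Here-and-There models as models of a reduct \citep{pearce97,lifschitz01,turner03}.
Supplying the true external atoms as facts, as $Q_t$ does, follows \citet{gebser16} and the input answer sets of \citet{lierler11}.
Proposition~\ref{prop:valuations}(c) is one direction of Proposition~5 of \citet{cabalar21}, which we prove again.
Their appendix also restricts valuations to the variables of selected atoms and exploits $\vars(s)=\vars(\comp{s})$.
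What we add is the use of the least model of $Q_t$ to select these atoms, which makes the intermediate translations unnecessary.
It would be interesting to carry the argument over to ordered domains \citep{cabalar26}, where a smaller valuation may change values and Proposition~\ref{prop:valuations}(a) no longer holds.

\appendix

\section{Proofs of results}\label{sec:proofs}

\subsection{Proofs of Propositions~\ref{prop:transformation}--\ref{prop:reduct}}

\begin{proof}[Proof of Proposition~\ref{prop:transformation}]
The reduct $(P_S)^X$ consists of $Q=P^X\cup\{s\leftarrow{}\mid s\in S\cap\cE\}$ and the added integrity constraints.
If these constraints hold in $X$, they hold in all its subsets.
So $X$ is a stable model of $P_S$ iff it is the least model of $Q$ and satisfies them.
In the least model of $Q$, a theory atom outside $S$ must be a head in $P$ by supportedness, and hence founded.
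For this model, the constraints therefore say exactly that $X\cap\cT\subseteq S$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:valuations}]
Membership in $\den{\tau(b)}$ requires all variables in $\vars(b)$ to be defined and depends only on their values.
This gives~(a), and (b) follows from~(a) because $\vars(s)=\vars(\comp{s})$.
For~(c), choose $w\in\cV_\AT$ with $w(x)=t(x)$ for all $x\in\cX_\AT$ to which $t$ gives a value in $\cD_\AT$.
For each $s\in\At(t)\cap\cT$, the valuation $t$ agrees on $\vars(s)$ with a member of $\den{s}_\AT$.
Then so does $w$, and hence $w\in\den{s}_\AT$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduct}]
The disjunctions $\tau(s)\vee\tau(\comp{s})$ hold in $\tuple{h,t}$ iff $\At(h)$ is $\cE$-complete.
In that case, the added facts $\At(t)\cap\cE$ of $Q_t$ belong to both $\At(t)$ and $\At(h)$, by Proposition~\ref{prop:valuations}(a,b).
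Next, let $v\in\{h,t\}$.
Since $\At(v)\subseteq\At(t)$, we have $\tuple{v,t}\models\neg\tau(b)$ iff $b\notin\At(t)$, and therefore
\begin{equation}\label{eq:body}
  \tuple{v,t}\models\tau(B(r))\quad\text{iff}\quad B^+(r)\subseteq\At(v)\ \text{ and }\ B^-(r)\cap\At(t)=\emptyset .
\end{equation}
So the translated rules hold in $\tuple{h,t}$ iff both $\At(h)$ and $\At(t)$ are models of $P^{\At(t)}$.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Gamma=\tau(P,\AT,\cE)$, and write $Y\preceq Z$ for $Y\subseteq Z\subseteq Y\cup\cF$.
No founded atom occurs in a body, so such sets $Y$ and $Z$ contain the same body atoms.
Hence, for every valuation $t$,
\begin{equation}\label{eq:key}
  \text{if $Y\preceq Z$, then $P^Y=P^Z$, and $Z$ is a model of $Q_t$ whenever $Y$ is.}
\end{equation}
Say that $X$ \emph{fits} $t$ if $X$ is the least model of $Q_t$ and $X\preceq\At(t)$.
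In that case $X=X_t$.
Indeed, $X$ agrees with $\At(t)$ on $\cA\cup\cE$.
Being a supported model of $Q_t$, it contains a founded atom iff that atom is the head of some $r\in P$ with $B^+(r)\subseteq X$ and $B^-(r)\cap\At(t)=\emptyset$.
By $X\preceq\At(t)$ and~\eqref{eq:body}, this condition on $r$ is equivalent to $\tuple{t,t}\models\tau(B(r))$.
It thus suffices to prove the following two statements.

\medskip\noindent
\emph{Every $\TE$-stable model $X$ fits some $t$ such that $\tuple{t,t}$ is an equilibrium model of $\Gamma$.}

Let $X$ be a stable model of $P_S$ for a solution $S$.
By Proposition~\ref{prop:transformation}, we have $X\cap\cT\subseteq S$ and $X\cap\cE=S\cap\cE$, and $X$ is the least model of $P^X\cup\{s\leftarrow{}\mid s\in X\cap\cE\}$.
Take a witness $w$ of $S\cup\comp{\cE\setminus S}$.
Let $t$ be the valuation with $\dom(t)=\vars(X\cup\cE)$ that follows $w$ on variables from $\cX_\AT$ and maps $p_a$ to $\mathbf{t}$ for $a\in X\cap\cA$.

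Then $\At(t)$ includes $X\cup\comp{\cE\setminus X}$, so it is $\cE$-complete.
It contains no atom of $\cE\setminus X$, by Proposition~\ref{prop:valuations}(c) and consistency.
It contains no $a\in\cA\setminus X$, as $p_a$ is undefined.
Thus $X\preceq\At(t)$.
By~\eqref{eq:key}, the positive program above is $Q_t$, so $X$ fits $t$ and $\At(t)$ is a model of $Q_t$.
Proposition~\ref{prop:reduct} gives $\tuple{t,t}\models\Gamma$.

If $\tuple{h,t}\models\Gamma$, then $\At(h)$ is an $\cE$-complete model of $Q_t$ by Proposition~\ref{prop:reduct}, and so includes the least model $X$.
By Proposition~\ref{prop:valuations}(a,b), we get $\dom(h)\supseteq\vars(X\cup\cE)=\dom(t)$, that is, $h=t$.

\medskip\noindent
\emph{For every equilibrium model $\tuple{t,t}$ of $\Gamma$, some $\TE$-stable model fits $t$.}

By Proposition~\ref{prop:reduct}, $\At(t)$ is an $\cE$-complete model of $Q_t$, so $Q_t$ has a least model $X\subseteq\At(t)$.
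Let $h$ be the restriction of $t$ to $\vars(X\cup\cE)$.
By Proposition~\ref{prop:valuations}(a,b), $\At(h)$ is $\cE$-complete and $X\subseteq\At(h)\subseteq\At(t)$.
The external atoms of $\At(h)$ lie in $X$ because they are facts of $Q_t$.
Its regular atoms lie in $X$ because $h$ defines $p_a$ only for $a\in X$.
Thus $X\preceq\At(h)$, and $\At(h)$ is a model of $Q_t$ by~\eqref{eq:key}.
Proposition~\ref{prop:reduct} gives $\tuple{h,t}\models\Gamma$.
Hence $h=t$, and $X$ fits~$t$.

Finally, let $S=\At(t)\cap\cT$.
This set is satisfiable by Proposition~\ref{prop:valuations}(c) and includes $\comp{\cE\setminus S}$ by $\cE$-completeness, so it is a solution.
We have $X\cap\cT\subseteq S$, and $Q_t=P^X\cup\{s\leftarrow{}\mid s\in S\cap\cE\}$ by~\eqref{eq:key}.
By Proposition~\ref{prop:transformation}, $X$ is a stable model of $P_S$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:variant}]
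The proof of Theorem~\ref{thm:main} uses the transformation and the restriction on heads only through Proposition~\ref{prop:transformation}.
That proposition holds for~\eqref{eq:variant} and arbitrary heads, with the same proof: a theory atom outside $S$ in the least model of $Q$ is a head in $P$, and \eqref{eq:variant} adds an integrity constraint for exactly those theory atoms outside $S$ that are heads.
\end{proof}

\end{document}
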